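\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\safe}{X_{\mathsf{safe}}}
\newcommand{\unsafe}{X_{\mathsf{unsafe}}}
\newcommand{\unsafei}{X_{\mathsf{unsafe},i}}

\title{Composing Barrier Functions for Switched Impulsive Systems: A Proof by One Euler Step}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks whose dynamics switch and jump arise in robotics and epidemiology, and barrier functions are a standard means of certifying their safety. Bieker et al.\ showed how to compose a global barrier function from local $C^1$ functions that satisfy linear differential inequalities with nonnegative coupling gains and do not increase at impulses. Under matching conditions on the initial and unsafe sets, one takes a sum or a maximum, weighted by a positive eigenvector of the gain matrix. We give a shorter, self-contained proof of this theorem. One estimate for an Euler step of the gain matrix treats the sum and the maximum together. Along straight lines it gives the differential barrier inequality, and along closed-loop solutions it gives safety, even when the maximum is not differentiable at any point of the solution.
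\end{abstract}

\section{Introduction}

Many controlled systems must never enter certain states: a robot has to avoid obstacles, and the number of infections has to remain below a threshold. A \emph{barrier function} certifies this through inequalities that can be checked without solving the system equations \cite{Prajna,Kong}.

Such a function is expensive to find in high dimension. For an \emph{interconnected system}, one therefore tries to assemble it from functions of the individual subsystems. This often requires a small-gain condition; see \cite{Wang} for a recent result and further references. Bieker et al.\ \cite[Theorem~8]{Bieker} obtained a construction for \emph{switched impulsive systems} with linear gains that needs no such condition. Their proof, the only one of the full statement that we know, differentiates a weighted sum and a weighted maximum in two separate computations. Safety is then deduced from an auxiliary theorem, which rests on variation of constants and an induction over switches and impulses.

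In this work, we replace the two computations and the variation-of-constants argument by one estimate. The setting is recalled in Section~\ref{sec:basics}, and the proof is given in Section~\ref{sec:main}. The idea is to take a small time step \emph{before} combining the local functions. Up to an error $o(h)$, a step of length $h$ bounds their new values by $I+hA$ times the old ones, where $A$ is the gain matrix. The matrix $I+hA$ is nonnegative and inherits the eigenvectors of $A$, so its effect on the weighted sum and on the weighted maximum can be read off at once. The gradient of the composed function never has to be computed. Section~\ref{sec:example} shows by an example that this also covers solutions which the argument in \cite{Bieker} misses.

The ingredients have a long history. Sum and max constructions for Lyapunov functions appear in \cite{DIW}, on which \cite{Bieker} builds. Vector inequalities of the kind used here certify safety of differential equations in \cite{Sogokon} by means of a comparison theorem, and maxima of barrier functions are handled in \cite{Glotfelter} by generalized gradients. We need neither tool. The Euler step is borrowed from the classical proof of Coppel's inequality \cite{Coppel}. The closest version is in \cite[Theorems~3.3, 3.4 and 3.6]{JDB}, which uses the nonnegativity of $I+hA$ and treats weighted $\ell_1$- and $\ell_\infty$-norms. Replacing a norm by a sublinear functional is also known from semigroup theory \cite{ACK}. Our contribution is the observation that this argument, with the absolute values removed from the two norms, proves the theorem of Bieker et al.

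\section{Theoretical Basics}\label{sec:basics}

The definitions follow \cite{Bieker}, without the regularity assumptions that we do not use. Inequalities between vectors or matrices are meant entrywise.

\subsection{Barrier Functions}

\begin{defn}\label{def:system}
A \emph{switched impulsive system} $\Sigma$ consists of an open set $X\subseteq\R^n$, a control set $U$, transition maps $f_p\colon X\times U\to\R^n$ for $p\in\{1,\dots,N\}$, a jump map $g\colon X\times U\times\R_{\ge0}\to X$, and impulse times $\Omega=\{t_1,t_2,\dots\}$, where $0=:t_0<t_1<\cdots$ and $t_m\to\infty$. For a control law $\bu\colon X\to U$, write
\[
F_p(x)=f_p(x,\bu(x)),\qquad G_t(x)=g(x,\bu(x),t).
\]
A \emph{solution} for a switching signal $\bs\colon[0,\infty)\to\{1,\dots,N\}$ is a map $\bx\colon[0,T)\to X$ that is locally absolutely continuous on each $J_m=[t_m,t_{m+1})\cap[0,T)$ and satisfies
\begin{equation}\label{eq:system}
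\begin{aligned}
\dot\bx(t)&=F_{\bs(t)}(\bx(t))&&\text{for almost all }t,\\
\bx(t)&=G_t(\bx^-(t))&&\text{for }t\in\Omega\cap[0,T),
\end{aligned}
\end{equation}
where $\bx^-(t)\in X$ is the left limit. Given a partition $X=\safe\cup\unsafe$ and a set $X_0\subseteq\safe$, the system is \emph{safe} if all solutions starting in $X_0$ remain in $\safe$.
\end{defn}

In \cite{Bieker}, the jump map receives the left limit of the control input. The safety statement there assumes a continuous control law \cite[Theorem~2]{Bieker}, so this limit is $\bu(\bx^-(t))$, as in \eqref{eq:system}.

\begin{defn}\label{def:barrier}
A \emph{barrier function} is a function $B\colon X\to\R$ that is $C^1$ almost everywhere and, for some $\lambda\in\R$ and $\theta\ge0$, satisfies
\begin{subequations}\label{eq:B}
\begin{align}
B&\le0&&\text{on }X_0,\label{eq:Ba}\\
B&>0&&\text{on }\unsafe,\label{eq:Bb}\\
\tfrac{\partial B}{\partial x}F_p&\le\lambda B&&\text{a.e.\ on }X,\text{ for all }p,\label{eq:Bc}\\
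B\circ G_t&\le\theta B&&\text{on }\overline{\safe},\text{ for all }t\in\Omega.\label{eq:Bd}
\end{align}
\end{subequations}
The closure is taken in $X$. By $C^1$ \emph{almost everywhere} we mean that $B$ is differentiable outside a null set $Z$ and its gradient is continuous on $X\setminus Z$.
\end{defn}

The next fact is standard and is quoted in \cite{Bieker}. We include its proof for completeness; it serves only to meet the regularity requirement of Definition~\ref{def:barrier}.

\begin{lem}\label{lem:max}
The maximum $B$ of finitely many $C^1$ functions $q_i\colon X\to\R$ is $C^1$ almost everywhere.
\end{lem}

\begin{proof}
Let $Z$ be the set where some $q_i-q_j$ vanishes and has nonzero gradient. It is a finite union of $C^1$ hypersurfaces, hence null. At $x\notin Z$, the $q_i$ attaining the maximum share their value and gradient, and near $x$ no other $q_i$ attains it. Thus $B$ is differentiable at $x$ with that gradient. At nearby points outside $Z$, the gradient of $B$ is that of one of these $q_i$, which gives continuity.
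\end{proof}

\subsection{Interconnected Control Systems}

\begin{defn}\label{def:interconnection}
The system $\Sigma$ is an \emph{interconnection} of subsystems $\Sigma_1,\dots,\Sigma_M$ if it has the following form. Subsystem $\Sigma_i$ has an open state space $X_i\subseteq\R^{n_i}$, a control law $\bu_i$ on $X_i$, impulse times $\Omega_i$, and an internal input $\omega_i=(x_j)_{j\in I_i}$, where $I_i\subseteq\{1,\dots,M\}\setminus\{i\}$. We have $X\subseteq\prod_iX_i$ and $\Omega=\bigcup_i\Omega_i$, and, with $P_i$ denoting the projection onto the $i$-th block,
\begin{align*}
P_iF_p(x)&=f_{i,p}(x_i,\omega_i,\bu_i(x_i)),\\
P_iG_t(x)&=\begin{cases}
g_i(x_i,\omega_i,\bu_i(x_i),t),&t\in\Omega_i,\\
x_i,&t\notin\Omega_i,
\end{cases}
\end{align*}
where $f_{i,p}$ and $g_i$ are the transition and jump maps of $\Sigma_i$.
\end{defn}

\section{Safety of the Interconnected System}\label{sec:main}

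Fix an interconnection $\Sigma$ together with its control laws. We first recall the local conditions of \cite[Definition~7]{Bieker}, and then state and prove the composition theorem.

\begin{defn}\label{def:local}
Functions $B_i\in C^1(X_i)$, $i\in\{1,\dots,M\}$, are \emph{local pseudo barrier functions} for sets $X_{0,i},\unsafei\subseteq X_i$ if there are $\lambda_i,\varepsilon_{1,i},\varepsilon_{2,i}\in\R$ and $\gamma_{ij}\ge0$ such that
\begin{subequations}\label{eq:L}
\begin{align}
&B_i\le\varepsilon_{1,i}\quad\text{on }X_{0,i},\label{eq:La}\\
&B_i>\varepsilon_{2,i}\quad\text{on }\unsafei,\label{eq:Lb}\\
&\tfrac{\partial B_i}{\partial x_i}(x_i)\,P_iF_p(x)\le\lambda_iB_i(x_i)+\sum_{j\in I_i}\gamma_{ij}B_j(x_j),\label{eq:Lc}\\
&B_i(P_iG_t(x))\le B_i(x_i).\label{eq:Ld}
\end{align}
\end{subequations}
Here \eqref{eq:Lc} is required for all $x\in X$ and all $p$, and \eqref{eq:Ld} for all $x\in\overline{\safe}$ and $t\in\Omega_i$. The \emph{gain matrix} is
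\[
A=\operatorname{diag}(\lambda_1,\dots,\lambda_M)+(\gamma_{ij})_{i,j},
\]
where $\gamma_{ij}=0$ for $j\notin I_i$.
\end{defn}

\begin{thm}[Bieker et al.]\label{th:main}
Let $B_1,\dots,B_M$ be local pseudo barrier functions with gain matrix $A$, and let $\lambda\in\R$. Suppose that one of the following holds.
\begin{enumerate}
\item A vector $k\in\R_{>0}^M$ satisfies $k^\top A=\lambda k^\top$ and
\[
\sum_ik_i\varepsilon_{1,i}\le0\le\sum_ik_i\varepsilon_{2,i},
\]
and $X_{0,i}=P_i(X_0)$, $\unsafei=P_i(\unsafe)$ for all $i$. In this case, put
\[
B(x)=\sum_ik_iB_i(x_i).
\]
\item A vector $v\in\R_{>0}^M$ satisfies $Av=\lambda v$, all $\varepsilon_{1,i}$ and $\varepsilon_{2,i}$ are zero, $X_0\subseteq\prod_iX_{0,i}$, and each $x\in\unsafe$ has $x_i\in\unsafei$ for some $i$. In this case, put
\[
B(x)=\max_iB_i(x_i)/v_i.
\]
\end{enumerate}
Then $B$ is a barrier function for $\Sigma$, with this $\lambda$ and $\theta=1$, and $\Sigma$ is safe for every switching signal.
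\end{thm}

This contains \cite[Theorem~8]{Bieker} with the same constants. There, $k$ and $v$ are positive eigenvectors of $A-\eta I$ with eigenvalues $\nu$ and $\mu$, where $\eta=\min_i\lambda_i$; take $\lambda=\nu+\eta$ or $\lambda=\mu+\eta$, respectively. The further hypothesis there, irreducibility of $A-\eta I$, only guarantees that such vectors exist: by the Perron--Frobenius theorem, an irreducible nonnegative matrix has a positive left and a positive right eigenvector \cite[Chapter~XIII]{Gantmacher}.

\begin{proof}
Write $B=\phi\circ b$, where $b(x)=(B_i(x_i))_{i=1}^M$ and
\[
\phi(y)=k^\top y\qquad\text{or}\qquad\phi(y)=\max_iy_i/v_i .
\]
In both cases, $\phi$ is Lipschitz and order preserving.

\emph{The Euler step.} For small $h>0$, the matrix $I+hA$ is nonnegative, and
\begin{equation}\label{eq:euler}
\phi\big((I+hA)y\big)\le(1+h\lambda)\,\phi(y)\quad\text{for all }y\in\R^M.
\end{equation}
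For the sum, this is an equality. For the maximum, apply $I+hA$ to both sides of $y\le\phi(y)v$.

Now let $x\in X$, and let $\xi$ be any curve with $\xi(h)=x+hF_p(x)+o(h)$ as $h\searrow0$. By \eqref{eq:Lc}, we have $b(\xi(h))\le(I+hA)b(x)+o(h)$. Applying $\phi$ and \eqref{eq:euler} gives
\begin{equation}\label{eq:key}
B(\xi(h))\le(1+h\lambda)B(x)+o(h).
\end{equation}

\emph{The barrier conditions.} The function $B$ is $C^1$ in Case~1), and $C^1$ almost everywhere in Case~2) by Lemma~\ref{lem:max}. Wherever it is differentiable, \eqref{eq:key} with $\xi(h)=x+hF_p(x)$ gives \eqref{eq:Bc}. By \eqref{eq:Ld}, $b\circ G_t\le b$ on $\overline{\safe}$, and applying $\phi$ gives \eqref{eq:Bd}. Likewise, $B\le\phi((\varepsilon_{1,i})_i)\le0$ on $X_0$. At a point of $\unsafe$, we have $B>\sum_ik_i\varepsilon_{2,i}\ge0$ in Case~1), and some $B_i$ is positive in Case~2). Thus \eqref{eq:Ba} and \eqref{eq:Bb} hold.

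\emph{Safety.} Let $\bx$ be a solution starting in $X_0$. Since $B$ is locally Lipschitz, $w=B\circ\bx$ is locally absolutely continuous on each $J_m$. For almost every $t$, \eqref{eq:key} with $\xi(h)=\bx(t+h)$ and $p=\bs(t)$ gives $\dot w(t)\le\lambda w(t)$. Hence $e^{-\lambda t}w(t)$ is nonincreasing on $J_m$. If $w(t_m)\le0$, then $w\le0$ on $J_m$, so $\bx(J_m)\subseteq\safe$ by \eqref{eq:Bb}. If also $t_{m+1}<T$, then $\bx^-(t_{m+1})\in\overline{\safe}$, and \eqref{eq:Bd} and the continuity of $B$ yield
\[
w(t_{m+1})\le B(\bx^-(t_{m+1}))\le0.
\]
As $w(0)\le0$ by \eqref{eq:Ba}, induction on $m$ completes the proof.
\end{proof}

\begin{rem}
Three parts of the argument in \cite{Bieker} have disappeared. First, the two gradient computations are replaced by the two sentences after \eqref{eq:euler}. Second, no maximizing index is selected in estimating $B$, so it does not matter whether that index is unique. Third, safety needs no auxiliary differential equation and no subdivision at the switching times, because \eqref{eq:key} holds at every state and in every mode.
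\end{rem}

\begin{rem}\label{rem:ae}
We derive safety from \eqref{eq:key} because Definition~\ref{def:barrier} alone does not imply it. Take $\dot x=1$ on $\R$, with $G_t(x)=x$, $X_0=\{0\}$ and $\unsafe=[1,\infty)$. This system is unsafe, yet the Cantor function, extended by $0$ and $1$, satisfies Definition~\ref{def:barrier} with $\lambda=0$ and $\theta=1$. So the general criterion \cite[Theorem~2]{Bieker} needs more regularity than is stated there. As the proof above shows, the composition theorem is unaffected.
\end{rem}

\begin{rem}
The decoupled conditions of \cite[Theorem~11]{Bieker} are covered by the same substitution as in that paper. They replace the sum in \eqref{eq:Lc} by $c_i(\|\omega_i\|_2^2-L|I_i|)$ and require $\|x_j\|_2^2\le\alpha_jB_j(x_j)+L$ whenever $j\in I_i$ and $c_i\ne0$, where $c_i,\alpha_j\ge0$ and $L>0$. Since
\[
c_i\sum_{j\in I_i}\big(\|x_j\|_2^2-L\big)\le\sum_{j\in I_i}c_i\alpha_jB_j(x_j),
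\]
they imply \eqref{eq:Lc} with $\gamma_{ij}=c_i\alpha_j$.
\end{rem}

\section{Illustrative Example}\label{sec:example}

Consider two patches with infection levels $x_1,x_2>0$ and seasonal removal rates $r_p>0$. For $\{i,j\}=\{1,2\}$, let
\[
\dot x_i=x_i(1-x_i)-r_{\bs(t)}x_i+(x_j-x_i),
\]
and let a treatment halve both levels at every positive integer time. Take $X=(0,\infty)^2$, $X_0=(0,1]^2$, $X_{0,i}=(0,1]$ and $\unsafei=(1,\infty)$. Since $x_i(1-x_i)\le1-x_i$, the functions $B_i(x_i)=x_i-1$ satisfy \eqref{eq:L} with $\varepsilon_{1,i}=\varepsilon_{2,i}=0$, and we may choose
\[
A=\begin{pmatrix}-2&1\\1&-2\end{pmatrix},\quad k=v=\begin{pmatrix}1\\1\end{pmatrix},\quad\lambda=-1.
\]
If a state is unsafe when both levels exceed $1$, Case~1) gives the barrier function $x_1+x_2-2$. If one level above $1$ is already unsafe, Case~2) gives $B(x)=\max\{x_1,x_2\}-1$.

By symmetry and uniqueness, a solution starting on the diagonal $x_1=x_2$ stays there. Hence this maximum has no gradient at any point of the solution. The proof of \cite[Theorem~2]{Bieker} sets the residual $\frac{\partial B}{\partial x}F_p-\lambda B$ to zero at such points, and so asserts $\dot w=-w$ for $w=B\circ\bx$. In fact,
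\[
\dot w=-w-w^2-r_{\bs(t)}x_1<-w
\]
almost everywhere. The estimate \eqref{eq:key} applies to these solutions without change and gives the correct bound $\dot w\le-w$.

\section{Conclusion}

We have reproved the composition theorem of Bieker et al., for both constructions and including the safety statement, from one estimate for an Euler step. The flow and jump estimates use only that the combining function $\phi$ is Lipschitz, preserves order and satisfies \eqref{eq:euler}. They therefore remain available for any other way of combining local barrier functions that has these three properties.

\begin{thebibliography}{11}

\bibitem{Prajna}
S.~Prajna, A.~Jadbabaie, and G.~J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~8, 2007.

\bibitem{Kong}
H.~Kong, F.~He, X.~Song, W.~N.~N. Hung, and M.~Gu, ``Exponential-condition-based barrier certificate generation for safety verification of hybrid systems,'' in \emph{Computer Aided Verification}, 2013, arXiv:1303.6885.

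\bibitem{Wang}
J.~Wang, T.~Liu, and Z.-P. Jiang, ``Input-to-state safety and small-gain theorems for large-scale nonlinear systems,'' arXiv:2611.13718, 2026.

\bibitem{Bieker}
K.~Bieker, H.~Kussaba, P.~Scholl, J.~Jung, A.~Swikir, S.~Haddadin, and G.~Kutyniok, ``Compositional construction of barrier functions for switched impulsive systems,'' in \emph{Proc. 63rd IEEE Conf. Decision and Control}, 2024, arXiv:2407.20084.

\bibitem{DIW}
S.~Dashkovskiy, H.~Ito, and F.~Wirth, ``On a small gain theorem for ISS networks in dissipative Lyapunov form,'' \emph{Eur. J. Control}, vol.~17, no.~4, 2011.

\bibitem{Sogokon}
A.~Sogokon, K.~Ghorbal, Y.~K. Tan, and A.~Platzer, ``Vector barrier certificates and comparison systems,'' in \emph{Formal Methods (FM)}, 2018.

\bibitem{Glotfelter}
P.~Glotfelter, J.~Cort\'es, and M.~Egerstedt, ``Nonsmooth barrier functions with applications to multi-robot systems,'' \emph{IEEE Control Syst. Lett.}, vol.~1, no.~2, 2017.

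\bibitem{Coppel}
W.~A. Coppel, \emph{Stability and Asymptotic Behavior of Differential Equations}. Boston: Heath, 1965.

\bibitem{JDB}
S.~Jafarpour, A.~Davydov, and F.~Bullo, ``Non-Euclidean contraction theory for monotone and positive systems,'' arXiv:2104.01321, 2021.

\bibitem{ACK}
W.~Arendt, P.~R. Chernoff, and T.~Kato, ``A generalization of dissipativity and positive semigroups,'' \emph{J. Operator Theory}, vol.~8, 1982.

\bibitem{Gantmacher}
F.~R. Gantmacher, \emph{The Theory of Matrices}, vol.~2. New York: Chelsea, 1959.

\end{thebibliography}

\end{document}
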